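\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{algo}{Algorithm}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nnz}{nnz}

\begin{document}

\title{A Short Error Analysis of the Sparse Randomized LU Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the error bound for the sparse randomized LU decomposition of Aizenbud, Shabat and Averbuch. One least squares estimate, applied twice, yields the theorem. The estimate is proved directly, without quoting any subspace embedding theorem or matrix concentration inequality. For target rank $r$ and any prescribed failure probability, sparse projections of size $\bigO(r^2)$ followed by Fourier projections of size $\bigO(r)$ give a Frobenius error within a factor $1+\varepsilon$ of the best rank $r$ error. These sizes meet all the bounds in the original statement, and the logarithmic factors allowed there are not needed.
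\end{abstract}

\section{Introduction}

A large matrix that is close to having low rank can be factored cheaply by compressing it with a random projection and then factoring the result. This idea underlies randomized algorithms for the SVD \cite{HMT,WLRT} and for the LU decomposition \cite{SSAA}. The compression is especially fast when a sparse embedding matrix (SEM) is followed by a subsampled random Fourier transform (SRFT), as proposed by Clarkson and Woodruff \cite{CW13}.

Aizenbud, Shabat and Averbuch \cite{ASA} apply such a projection on each side of an $m\times n$ matrix $A$. The $j$th projection reduces the dimension first to $l_j$ and then to $k_j$. Their main theorem \cite[Theorem 3.3]{ASA} states that, with
\begin{equation}\label{eq:sizes}
k_1=\bigO(r\log r),\qquad l_1=\bigO(r^2\log^6 r),\qquad k_2=\bigO(r),\qquad l_2=\bigO(r^2),
\end{equation}
the computed triangular factors $L,U$ and permutations $P,Q$ satisfy $\|LU-PAQ\|_F\le\bigO(\Delta_r)$ with high probability. Here $\Delta_r$ is the error of the best rank $r$ approximation. Their argument imports a regression theorem \cite{CW13}, embedding theorems for the SEM \cite{NN} and for the SRFT \cite{Tropp}, and a balls-into-bins estimate \cite{RS}. Its final constant contains a factor of at least $\sqrt{n/k_2}$. It also applies the embedding theorems to a space of dimension $k_1$ with sizes chosen for dimension $r$.

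The computed approximation is of the type now called generalized Nystr\"om \cite{CW09,Nak}; see \cite{DGR} for the connection with LU. The simplest general analysis that we know is that of Cama\~no, Epperly, Meyer and Tropp \cite[Theorem 1.3]{CEMT}, which assumes isotropy and a lower singular value bound for each projection. That bound still has to be supplied. Taking it from \cite{NN,Tropp} brings in the matrix Chernoff inequality and costs a logarithm on each side. The resulting $k_2$ and $l_2$ have orders $r\log^2r$ and $r^2\log^2r$, which exceed \eqref{eq:sizes}. For an SRFT on its own the logarithm is unavoidable \cite{HMT,Tropp}. Yang \cite{Yang} recently removed it for a different projection, made of two randomized Hadamard transforms, by means of cumulant expansions and graph sums.

In this paper, we prove that for any fixed $\varepsilon,\delta\in(0,1)$ there are sizes $k_1,k_2=\bigO(r)$ and $l_1,l_2=\bigO(r^2)$ such that
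\[
\|LU-PAQ\|_F\le(1+\varepsilon)\Delta_r
\]
with probability at least $1-\delta$. The main observation is that the SEM makes the rows from which the SRFT samples nearly orthogonal. Sampling such rows costs no logarithm, as a three-term identity shows (Lemma \ref{lem:sampling}). Beyond elementary probability and linear algebra, we use only Bonami's inequality for scalar quadratic polynomials in random signs.

Several ingredients are borrowed. Lemma \ref{lem:sampling} is a variant of Rudelson's sampling lemma \cite{Rud}. Its proof lets a random matrix act on polynomials of low degree. This is the Fock space method, used by Heidary \cite{Hei} for sparse embeddings and by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} for Gaussian series. Lemma \ref{lem:second} is the second moment computation of \cite{MM,NN}. The comparison of a sample of fixed size with an independent selection is standard, and is also used in \cite{Yang}. The least squares argument is due to Sarl\'os \cite{Sar}, and its use on both sides of $A$ to Clarkson and Woodruff \cite{CW09}. Our contribution is the short route to the sizes \eqref{eq:sizes} through Lemmas \ref{lem:sampling} and \ref{lem:rows}.

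Section \ref{sec:prelim} proves the required facts about the projections, and Section \ref{sec:lu} deduces the error bound. Section \ref{sec:examples} gives two examples that explain how the original statement has to be read. They are not part of the proof.

\section{Preliminaries}\label{sec:prelim}

We write $M_{m\times n}$ for the complex $m\times n$ matrices, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the spectral or Euclidean norm. The column space and the pseudoinverse of $A$ are $\im A$ and $A^\dagger$. A best approximation of $A$ of rank at most $r$ is denoted by $A_r$, and $\Delta_r=\|A-A_r\|_F$. The rows of a matrix $Z$ with indices in $T$ form the submatrix $Z_T$. The symbol $\preceq$ is the semidefinite order, and logarithms are natural.

Let $s_1,\dots,s_n$ be independent uniform signs. The products $s_is_j$, $i<j$, are orthonormal, so for fixed complex $c_{ij}$,
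\begin{equation}\label{eq:chaos}
\E\Big|\sum_{i\ne j}s_is_jc_{ij}\Big|^2=\sum_{i<j}|c_{ij}+c_{ji}|^2\le2\sum_{i\ne j}|c_{ij}|^2 .
\end{equation}
Bonami's inequality (\cite{Bon}, or \cite[Theorem 9.21]{OD}) states that every polynomial $f$ of degree at most two in the signs satisfies
\begin{equation}\label{eq:bonami}
\|f\|_{L^p}\le(p-1)\|f\|_{L^2},\qquad p\ge2,
\end{equation}
where $\|f\|_{L^p}=(\E|f|^p)^{1/p}$. The complex case follows from the real one by the triangle inequality in $L^{p/2}$, applied to the squared real and imaginary parts.

\subsection{The SRFT matrix}

Let $k\le l$, $l\ge2$ and $\omega=\exp(-2\pi\sqrt{-1}/l)$. The SRFT matrix $\Pi\in M_{k\times l}$ has the entries
\[
\Pi_{aj}=k^{-1/2}\,\omega^{t_aj}\,\theta_j,\qquad 1\le a\le k,\quad 0\le j<l .
\]
The frequencies $t_a$ are uniform in $\{0,\dots,l-1\}$, the phases $\theta_j$ are uniform on the unit circle, and all are independent. Our normalization differs from that of \cite{ASA} by a scalar, which has no effect on the output of the algorithm.

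The last operation in an SRFT is a selection of rows. The next lemma controls a random selection in terms of small sets of rows only.

\begin{lemma}\label{lem:sampling}
Let $Z\in M_{l\times d}$, let $q\ge1$ be an integer, and assume that $\|Z_T\|_2^2\le b$ whenever $|T|\le q$. Let $J$ contain each row index independently with probability $\rho\in(0,1)$. Then $W=Z_J^*Z_J-\rho Z^*Z$ satisfies
\[
\E\|W\|_2^{2q}\le d\beta^{2q},\qquad\text{where }\ \beta=2\sqrt{\rho b}\,\|Z\|_2+b .
\]
\end{lemma}

\begin{proof}
Denote the rows of $Z$ by $z_t$. Put $\tau=\sqrt{\rho(1-\rho)}$ and $\chi_t=(\mathbf 1_{t\in J}-\rho)/\tau$, so that
\[
W=\sum_t\tau\chi_t\,z_t^*z_t,\qquad \tau\chi_t^2=\tau+(1-2\rho)\chi_t .
\]
The products $\chi_T=\prod_{t\in T}\chi_t$ form an orthonormal basis of the functions of $J$. Thus a $\mathbb C^d$-valued function of $J$ has an expansion $f=\sum_T\chi_Tf_T$, with $\|f\|^2:=\E\|f\|_2^2=\sum_T\|f_T\|_2^2$. Its degree is the largest $|T|$ with $f_T\ne0$. Multiplying out gives
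\begin{equation}\label{eq:three}
(Wf)_T=\tau\sum_{t\in T}z_t^*(z_tf_{T\setminus\{t\}})+\tau\sum_{t\notin T}z_t^*(z_tf_{T\cup\{t\}})+(1-2\rho)Z_T^*Z_Tf_T .
\end{equation}
In particular, $W$ raises the degree by at most one.

Suppose that $f$ has degree less than $q$, so that only sets of size at most $q$ contribute. The first sum in \eqref{eq:three} is $Z_T^*$ applied to a vector, and the second is $Z^*$ applied to a vector. Hence
\begin{align*}
\sum_T\Big\|\sum_{t\in T}z_t^*(z_tf_{T\setminus\{t\}})\Big\|_2^2&\le b\sum_T\sum_{t\in T}|z_tf_{T\setminus\{t\}}|^2\le b\sum_T\|Zf_T\|_2^2,\\
\sum_T\Big\|\sum_{t\notin T}z_t^*(z_tf_{T\cup\{t\}})\Big\|_2^2&\le\|Z\|_2^2\sum_T\sum_{t\notin T}|z_tf_{T\cup\{t\}}|^2=\|Z\|_2^2\sum_T\|Z_Tf_T\|_2^2 .
\end{align*}
Both right sides are at most $b\|Z\|_2^2\|f\|^2$. The last term of \eqref{eq:three} has norm at most $b\|f_T\|_2$. Since $\tau\le\sqrt\rho$, we obtain $\|Wf\|\le\beta\|f\|$. Apply this $q$ times, starting from each of the $d$ standard basis vectors, which have degree zero. The result is $\E\|W^q\|_F^2\le d\beta^{2q}$. Finally, $\|W\|_2^q\le\|W^q\|_F$ because $W$ is Hermitian.
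\end{proof}

\subsection{Sparse Embedding Matrices}

The $i$th column of an SEM $S\in M_{l\times n}$ has a single nonzero entry, a uniform sign $s_i$, in a uniformly chosen row $h(i)\in\{0,\dots,l-1\}$. These choices are independent of each other and of $\Pi$. The combined projection $\Omega=\Pi S\in M_{k\times n}$ has the entries
\[
\Omega_{ai}=k^{-1/2}s_i\,\theta_{h(i)}\,\omega^{t_ah(i)} .
\]

\begin{lemma}\label{lem:second}
For fixed matrices $X$ and $Y$ with $n$ rows,
\[
\E\|X^*(S^*S-I)Y\|_F^2\le\frac2l\|X\|_F^2\|Y\|_F^2,\qquad
\E\|X^*(\Omega^*\Omega-I)Y\|_F^2\le\frac4k\|X\|_F^2\|Y\|_F^2 .
\]
\end{lemma}

\begin{proof}
Both $S^*S$ and $\Omega^*\Omega$ have unit diagonal and off-diagonal entries $s_is_jg_{ij}$, where the $g_{ij}$ do not depend on the signs. For $S$, $g_{ij}$ is the indicator of $h(i)=h(j)$, so $\E|g_{ij}|^2=1/l$. For $\Omega$, we have $|g_{ij}|=|k^{-1}\sum_a\omega^{t_a(h(j)-h(i))}|$. For fixed $h(i)\ne h(j)$ the summands are independent and centered, so $\E|g_{ij}|^2\le1/l+1/k\le2/k$. Now apply \eqref{eq:chaos} to each entry of the two products and sum.
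\end{proof}

Fix $V\in M_{n\times d}$ with orthonormal columns, and denote its rows by $v_i$. Let $Z\in M_{l\times d}$ have the rows $z_t=\sum_is_i\theta_{h(i)}\omega^{th(i)}v_i$, $0\le t<l$. This matrix is independent of the frequencies. By the orthogonality of the Fourier matrix and the definition of $\Omega$,
\begin{equation}\label{eq:Z}
Z^*Z=l\,V^*S^*SV,\qquad V^*\Omega^*\Omega V=\frac1k\sum_{a=1}^kz_{t_a}^*z_{t_a}.
\end{equation}
The rows of $Z$ are nearly orthogonal, which gives the hypothesis of Lemma \ref{lem:sampling}.

\begin{lemma}\label{lem:rows}
With probability at least $1-1/l$, every set $T$ with $|T|\le\lceil\log l\rceil$ satisfies $\|Z_T\|_2^2\le34(d+\log^4l)$.
\end{lemma}

\begin{proof}
The projection $H=VV^*$ has $\sum_iH_{ii}=\sum_{i,j}|H_{ij}|^2=d$. For row indices $t$ and $u$,
\[
z_tz_u^*=\sum_iH_{ii}\,\omega^{(t-u)h(i)}+\sum_{i\ne j}s_is_jc_{ij},
\]
where $|c_{ij}|=|H_{ij}|$ and the $c_{ij}$ do not depend on the signs. Let $p=3\log l\ge2$. By \eqref{eq:chaos} and \eqref{eq:bonami}, used conditionally on $h$ and $\theta$, the second sum has $L^p$ norm at most $p\sqrt{2d}$. The first sum equals $d$ if $t=u$. Otherwise its terms are independent and centered. By symmetrization, its $L^p$ norm is then at most twice that of $\sum_is_iH_{ii}\omega^{(t-u)h(i)}$, and so at most $2p\sqrt d$ by \eqref{eq:bonami}.

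Each entry of $ZZ^*-dI$ therefore has $L^p$ norm at most $4p\sqrt d$. By Markov's inequality, all the entries have modulus at most $4ep\sqrt d\le33\sqrt d\log l$, except with probability $l^2e^{-p}=1/l$. On this event, since $|T|\le2\log l$,
\[
\|Z_TZ_T^*\|_2\le d+66\sqrt d\log^2l\le34(d+\log^4l).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
If $10^6(d+\log^4l)\le k\le l$, then $V^*\Omega^*\Omega V\succeq\frac18I$ with probability at least $1-8d^2/l-4/k$.
\end{theorem}

\begin{proof}
Put $q=\lceil\log l\rceil$ and $b=10^{-4}k$. Lemma \ref{lem:second} with $X=Y=V$, Markov's inequality and Lemma \ref{lem:rows} show that, except with probability $8d^2/l+1/l$,
\[
\tfrac l2I\preceq Z^*Z\preceq\tfrac{3l}2I\qquad\text{and}\qquad\|Z_T\|_2^2\le b\ \text{ for all }|T|\le q .
\]
Fix such a $Z$. Extend the frequencies to an infinite independent sequence, and let $J=\{t_1,\dots,t_N\}$, where $N$ is an independent Poisson variable with mean $k/2$. The numbers of occurrences of the $l$ indices are independent Poisson variables. Thus $J$ contains each index independently with probability $\rho=1-e^{-k/(2l)}$, and $3k/8\le\rho l\le k/2$.

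In Lemma \ref{lem:sampling} we now have $\beta\le2\sqrt{kb}+b<k/(16e)$. Hence $\|W\|_2\le k/16$, except with probability $de^{-2q}\le1/l$. By Chebyshev's inequality, $N\le k$ except with probability $2/k$. When both hold, \eqref{eq:Z} gives
\[
k\,V^*\Omega^*\Omega V\succeq Z_J^*Z_J=\rho Z^*Z+W\succeq\Big(\frac{3k}{16}-\frac k{16}\Big)I=\frac k8I .
\]
The failure probabilities add up to at most $8d^2/l+4/k$.
\end{proof}

From now on, fix $\varepsilon,\delta\in(0,1)$. Call the pair $(k,l)$ \emph{admissible for $d$} if
\begin{equation}\label{eq:adm}
10^6\Big(\frac d{\varepsilon\delta}+\log^4l\Big)\le k\le l\qquad\text{and}\qquad l\ge\frac{32d^2}\delta .
\end{equation}
Since $\log^4k=o(k)$, there is an integer $K=\bigO(1/(\varepsilon\delta))$, independent of $d\ge1$, such that \eqref{eq:adm} holds whenever $k\ge Kd$ and $k^2\le l\le k^8$.

\begin{theorem}\label{thm:ls}
Let $M$ and $Y$ be fixed matrices with $n$ rows, let $\rank M\le d$, and let $(k,l)$ be admissible for $d$. Then, with probability at least $1-\delta/2$,
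\[
\|M(\Omega M)^\dagger\Omega Y-Y\|_F^2\le(1+\varepsilon)\min_X\|MX-Y\|_F^2 .
\]
\end{theorem}

\begin{proof}
We may assume that $\rank M=d\ge1$, since \eqref{eq:adm} persists when $d$ decreases and the case $M=0$ is trivial. Let the columns of $V$ be an orthonormal basis of $\im M$, and put $R=Y-VV^*Y$. Then $V^*R=0$, and the minimum equals $\|R\|_F^2$. Write $M(\Omega M)^\dagger\Omega Y-Y=VD-R$, so that the left side equals $\|D\|_F^2+\|R\|_F^2$. The least squares residual $\Omega(VD-R)$ is orthogonal to $\im(\Omega M)=\im(\Omega V)$. Therefore
\[
(V^*\Omega^*\Omega V)D=V^*\Omega^*\Omega R=V^*(\Omega^*\Omega-I)R .
\]
By Lemma \ref{lem:second} and Markov's inequality, the last matrix has squared Frobenius norm at most $\varepsilon\|R\|_F^2/64$, except with probability $256d/(\varepsilon k)$. Together with Theorem \ref{thm:lower}, this gives $\|D\|_F^2\le\varepsilon\|R\|_F^2$, except with probability $8d^2/l+260d/(\varepsilon k)\le\delta/2$.
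\end{proof}

\begin{rem}
The frequencies may also be drawn without replacement. In Lemma \ref{lem:second}, distinct summands then have covariance $-1/(l-1)$, which only lowers the bound. In Theorem \ref{thm:lower}, let $\Pi$ use the first $k$ distinct values of the infinite sequence. These include $J$ when $N\le k$.
\end{rem}

\section{Sparse Randomized LU}\label{sec:lu}

The algorithm has two stages. It finds a space that nearly contains the columns of $A$, and then it fits the columns in that space. Each stage is an instance of Theorem \ref{thm:ls}. We begin with the first.

\begin{theorem}\label{thm:range}
Let $A\in M_{m\times n}$, and let $(k,l)$ be admissible for $r$. Then, with probability at least $1-\delta/2$,
\[
\min_X\|A\Omega^*X-A\|_F^2\le(1+\varepsilon)\Delta_r^2 .
\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:ls} with $M=A_r^*$ and $Y=A^*$. The minimum there is at most $\Delta_r^2$, and the adjoint of $M(\Omega M)^\dagger\Omega A^*$ has the form $A\Omega^*X$.
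\end{proof}

We now recall the algorithm. As in \cite{ASA}, triangular factors may be rectangular, and their shapes presuppose $k_1\le\min(m,n)$. Both pivoted factorizations exist regardless of rank.

\begin{algo}[Sparse randomized LU \cite{ASA}]\label{alg:lu}
The input is $A\in M_{m\times n}$ and the sizes $k_1,l_1,k_2,l_2$.
\begin{enumerate}
\item Draw independent projections $\Omega_1=\Pi_1S_1\in M_{k_1\times n}$ and $\Omega_2=\Pi_2S_2\in M_{k_2\times m}$, where $S_j$ has $l_j$ rows.
\item Form $B=A\Omega_1^*$, and factor it with row pivoting as $PB=L_1U_1$, where $L_1\in M_{m\times k_1}$.
\item Form $C=(\Omega_2L_1)^\dagger\Omega_2PA$, and factor it with column pivoting as $CQ=\tilde LU$.
\item Output $P$, $Q$, $L=L_1\tilde L$ and $U$.
\end{enumerate}
\end{algo}

\begin{theorem}[Correctness of the algorithm]\label{thm:main}
Let $A\in M_{m\times n}$, $r\ge1$ and $\varepsilon,\delta\in(0,1)$. Let $(k_1,l_1)$ be admissible for $r$, and let $(k_2,l_2)$ be admissible for $k_1$. Then Algorithm \ref{alg:lu} returns permutation matrices $P,Q$, a lower triangular $L$ and an upper triangular $U$ such that, with probability at least $1-\delta$,
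\[
\|LU-PAQ\|_F\le(1+\varepsilon)\Delta_r .
\]
In particular, this holds for the sizes
\begin{equation}\label{eq:choice}
k_1=Kr,\qquad l_1=K^2r^2,\qquad k_2=K^2r,\qquad l_2=K^4r^2,
\end{equation}
which satisfy \eqref{eq:sizes} with constants that depend only on $\varepsilon$ and $\delta$.
\end{theorem}

\begin{proof}
The matrix $L$ is a product of lower triangular matrices, so it is lower triangular. Also $LU=L_1CQ$. With probability at least $1-\delta/2$, the projection $\Omega_1$ satisfies the conclusion of Theorem \ref{thm:range}. Condition on such an $\Omega_1$. This fixes $P$ and $L_1$, and $\rank L_1\le k_1$. Apply Theorem \ref{thm:ls} to $\Omega_2$ with $M=L_1$ and $Y=PA$. With conditional probability at least $1-\delta/2$,
\begin{align*}
\|LU-PAQ\|_F^2&=\|L_1(\Omega_2L_1)^\dagger\Omega_2PA-PA\|_F^2\le(1+\varepsilon)\min_X\|L_1X-PA\|_F^2\\
&\le(1+\varepsilon)\min_X\|PBX-PA\|_F^2\le(1+\varepsilon)^2\Delta_r^2 .
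\end{align*}
The middle inequality uses $PB=L_1U_1$. The sizes \eqref{eq:choice} are admissible by the choice of $K$.
\end{proof}

\begin{rem}\label{rem:order}
The input line of the algorithm in \cite{ASA} lists the sizes in the order $k_1<l_1<k_2<l_2$. The choice \eqref{eq:choice} has $k_1<l_1$ and $k_1<k_2<l_2$. No step of the algorithm needs the remaining inequality $l_1<k_2$, and Section \ref{sec:examples} shows that the error bound is false if it is imposed together with $k_2=\bigO(r)$. If the full ordering is preferred to $k_2=\bigO(r)$, replace $k_2$ in \eqref{eq:choice} by $l_1+1$, which preserves admissibility. Theorem \ref{thm:main} also allows $k_1$ and $l_1$ of exact orders $r\log r$ and $r^2\log^6r$, with $k_2=Kk_1$ and $l_2=k_2^2$. In that case the requirement $k_1<k_2$ already excludes $k_2=\bigO(r)$.
\end{rem}

\subsection{Algorithm Complexity}

Fix $\varepsilon$ and $\delta$, and use the sizes \eqref{eq:choice}. The sparse projections take $\bigO(\nnz(A)+mr+n)$ operations, where $\nnz(A)$ counts the nonzero entries of $A$. They are followed by $m+n+k_1$ fast Fourier transforms of length $\bigO(r^2)$. The factorizations, the pseudoinverse and the remaining products take $\bigO((m+n)r^2)$ operations. The total is
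\[
\bigO\big(\nnz(A)+(m+n)r^2\log(2r)\big).
\]

\section{Examples}\label{sec:examples}

The algorithm is unchanged, so we refer to \cite{ASA} for numerical experiments. Here we consider two matrices of rank $r$. For such matrices, any bound of the form $\bigO(\Delta_r)$ requires $LU=PAQ$.

\begin{proposition}
Let $r\le k_1<m$ and $k_1\le n$. For each $j\in\{1,2\}$, there is a matrix $A\in M_{m\times n}$ of rank $r$ for which $LU\ne PAQ$ with probability at least $1-\exp(-r(r-1)/(2l_j))$.
\end{proposition}

\begin{proof}
By the birthday bound, with at least this probability two of any $r$ given columns of $S_j$ have their nonzero entries in the same row. Call this event a collision.

For $j=2$, let $A$ have $I_r$ in its upper left corner and zeros elsewhere, and condition on $\Omega_1$. A collision among the indices of the $r$ nonzero rows of $PA$ gives $\rank(LU)\le\rank(S_2PA)<r$.

For $j=1$, let the first $r$ columns of $A$ be independent standard Gaussian vectors $g_1,\dots,g_r$, and let the others be zero. Fix an $\Omega_1$ with a collision between the indices $a<b\le r$. Then $B$ depends on $g_a$ and $g_b$ only through $s_ag_a+s_bg_b$. The Gaussian vector $g=s_ag_a-s_bg_b\in\im A$ is thus independent of $B$, and hence of $P$ and $L_1$. Since $k_1<m$, almost surely $Pg\notin\im L_1$, and so $LU\ne PAQ$. By averaging, some fixed $A$ of rank $r$ has the stated failure probability.
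\end{proof}

The case $j=1$ shows that the failure probability tends to one if $l_1<k_2=\bigO(r)$, as claimed in Remark \ref{rem:order}. The case $j=2$ shows that it cannot tend to zero with $r$ while $l_2=\bigO(r^2)$. Under \eqref{eq:sizes}, ``high probability'' must therefore mean a prescribed probability $1-\delta$, with constants that depend on $\delta$. This is the form proved in Theorem \ref{thm:main}.

\section*{Conclusion}

The error bound for the sparse randomized LU decomposition follows from two applications of one least squares estimate. The singular value bound behind that estimate has a short proof because the sparse and Fourier projections are analyzed together. The argument reaches the sizes stated in \cite{ASA}, with an error factor $1+\varepsilon$ that is independent of the dimensions of $A$. The numerical constants were chosen for ease of checking and are not meant as practical parameter values.

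\begin{thebibliography}{99}

\bibitem{ASA} Y.~Aizenbud, G.~Shabat, and A.~Averbuch, \emph{Randomized LU decomposition using sparse projections}, arXiv:1601.04280, 2016.

\bibitem{BKNPW} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang, \emph{Matrix concentration and equivalent operators on Fock spaces}, arXiv:2610.01982, 2026.

\bibitem{Bon} A.~Bonami, \emph{\'Etude des coefficients de Fourier des fonctions de $L^p(G)$}, Ann. Inst. Fourier, 20 (1970), pp.~335--402.

\bibitem{CEMT} C.~Cama\~no, E.~N. Epperly, R.~A. Meyer, and J.~A. Tropp, \emph{Faster linear algebra algorithms with structured random matrices}, arXiv:2508.21189, 2025.

\bibitem{CW09} K.~L. Clarkson and D.~P. Woodruff, \emph{Numerical linear algebra in the streaming model}, in Proc. STOC, 2009.

\bibitem{CW13} K.~L. Clarkson and D.~P. Woodruff, \emph{Low rank approximation and regression in input sparsity time}, in Proc. STOC, 2013.

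\bibitem{DGR} J.~Demmel, L.~Grigori, and A.~Rusciano, \emph{An improved analysis and unified perspective on deterministic and randomized low rank matrix approximations}, arXiv:1910.00223, 2019.

\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, \emph{Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011), pp.~217--288.

\bibitem{Hei} D.~Heidary, \emph{SparseStack is an optimal oblivious subspace embedding}, arXiv:2609.02978, 2026.

\bibitem{MM} X.~Meng and M.~W. Mahoney, \emph{Low-distortion subspace embeddings in input-sparsity time and applications to robust linear regression}, in Proc. STOC, 2013.

\bibitem{Nak} Y.~Nakatsukasa, \emph{Fast and stable randomized low-rank matrix approximation}, arXiv:2009.11392, 2020.

\bibitem{NN} J.~Nelson and H.~L. Nguyen, \emph{OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings}, in Proc. FOCS, 2013.

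\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{RS} M.~Raab and A.~Steger, \emph{``Balls into bins'': A simple and tight analysis}, in Proc. RANDOM, 1998.

\bibitem{Rud} M.~Rudelson, \emph{Random vectors in the isotropic position}, J. Funct. Anal., 164 (1999), pp.~60--72.

\bibitem{Sar} T.~Sarl\'os, \emph{Improved approximation algorithms for large matrices via random projections}, in Proc. FOCS, 2006.

\bibitem{SSAA} G.~Shabat, Y.~Shmueli, Y.~Aizenbud, and A.~Averbuch, \emph{Randomized LU decomposition}, arXiv:1310.7202, 2013.

\bibitem{Tropp} J.~A. Tropp, \emph{Improved analysis of the subsampled randomized Hadamard transform}, Adv. Adapt. Data Anal., 3 (2011), pp.~115--126.

\bibitem{WLRT} F.~Woolfe, E.~Liberty, V.~Rokhlin, and M.~Tygert, \emph{A fast randomized algorithm for the approximation of matrices}, Appl. Comput. Harmon. Anal., 25 (2008), pp.~335--366.

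\bibitem{Yang} Y.~Yang, \emph{Subspace embeddings with the rerandomized SRHT}, arXiv:2609.13946, 2026.

\end{thebibliography}

\end{document}
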